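\documentclass{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\down}{\mathrm{down}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\crs}{\operatorname{cr}}
\newcommand{\iso}{\operatorname{iso}}
\newcommand{\nw}{\operatorname{new}}
\newcommand{\PP}{\mathcal{P}_2}

\title{Eigenvalue Distribution of the Laplacian\\ and Betti Numbers of Random Clique Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting eigenvalue distribution of the standardized up Laplacian on the $k$-faces of the clique complex of $G(n,p)$, when $p\to q\in[0,1)$ and $(k+1)np^{k+1}\to\infty$. For fixed $k$ the limit is a deformation of the Gaussian--semicircle law, with moments given by coloured pairing partitions. For $k\to\infty$, with each eigenvalue weighted by its size, the limit is the $q$-Gaussian law. From this we obtain the rational Betti numbers when $p=n^{-o(1)}$ is bounded away from $1$, in particular for a uniformly random graph. Up to an error negligible compared with the number of faces, all homology lies in the dimension with the largest expected number of faces, and the ratio of Betti number to face number there is a Jacobi triple product.
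\end{abstract}

\tableofcontents

\section{Introduction}

The clique complex of a graph has as its faces the vertex sets of the complete subgraphs. Applied to the Erd\H{o}s--R\'enyi graph $G(n,p)$, this construction gives the random clique complex $X(n,p)$ of Kahle \cite{K09}. It and the Linial--Meshulam model are the two basic random complexes. For $p=1/2$ it is uniformly distributed among the clique complexes on $n$ labelled vertices, so it describes the topology of a typical graph.

Its Betti numbers $\beta_k$ are well understood when $k$ is fixed and $p$ is a negative power of $n$. Write $f_k$ for the number of $k$-faces. Kahle showed that $\EE\beta_k\sim\EE f_k$ for $n^{-1/k}\ll p\ll n^{-1/(k+1)}$ \cite{K09}, and found the sharp threshold for the vanishing of rational cohomology \cite{K14}. Kanazawa \cite{Kan} obtained the limits of $\beta_k/f_k$ and of the Laplacian spectrum when $np^{k+1}$ tends to a constant. For constant $p$ the relevant dimensions are of order $\log n$. There several consecutive face numbers are comparable, and the complex is not locally tree-like. The expected Euler characteristic serves as a heuristic for the Betti numbers (see the survey \cite{Ksurvey}), but we know of no proved asymptotic formula for them in this regime.

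On the spectral side, Bryc, Dembo and Jiang \cite{BDJ} and Ding and Jiang \cite{DJ} showed that the \emph{empirical eigenvalue distribution} (EED) of a centered random graph Laplacian tends to the free convolution of a Gaussian and a semicircle law. Knowles and Rosenthal \cite{KR} proved the semicircle law for the adjacency matrix of the Linial--Meshulam complex, and Adhikari, Kumar and Saha \cite{AKS} proved semicircle laws for multi-parameter complexes. Our starting point is the theorem of Dong \cite{Dong}. It says that for fixed $k$ and $p$ the up Laplacian on the $k$-faces of the Linial--Meshulam complex has, after centering and scaling, the limiting EED $\mathcal N(0,1)\boxplus\SC(k+1)$. The moments of this law count pairing partitions by their isolated chords.

In this paper we treat the clique complex, and we let the dimension grow with $n$ far enough to reach the homology. Put
\[
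m=k+1,\qquad d=(n-m)p^m,\qquad W_n=\frac{L_k^{\up}-(m+d)}{\sqrt{md}},
\]
where $W_n$ acts on the image of the up Laplacian $L_k^{\up}$. Thus $m$ is the number of vertices of a $k$-face and $d$ is its expected degree.

Our first result, Theorem~\ref{thm:eed}, assumes that $p\to q\in[0,1)$ and $md\to\infty$. For fixed $k$, the EED of $W_n$ converges to a law $\nu_{m,q}$ whose moments are sums over coloured pairing partitions. At $q=0$ it is a rescaling of Dong's law. For $k\to\infty$ we weight each eigenvalue $\lambda$ of $L^{\up}_k$ in proportion to $\lambda$. The limit is then the $q$-Gaussian law $\nu_{\infty,q}$, whose moments count crossings:
\[
\int y^{2r}\,d\nu_{\infty,q}(y)=(1-q)^r\sum_{\pi\in\PP(2r)}q^{\crs(\pi)}.
\]
The weights can be dropped if $d/m$ tends to $0$ or $\infty$. When $d$ and $m$ are comparable, dropping them leads to a $q$-deformed Marchenko--Pastur law (Theorem~\ref{thm:window}).

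Our second result, Theorem~\ref{thm:betti}, gives the rational Betti numbers when $p=n^{-o(1)}$ is bounded away from $1$. Let $k_*$ be the first dimension maximizing $\EE f_k$, and let $x=\EE f_{k_*+1}/\EE f_{k_*}$. Then, in probability,
\[
\boxed{\ \frac{\beta_{k_*}}{f_{k_*}}=\prod_{i\ge1}(1-p^i)(1-xp^{i-1})(1-p^i/x)+o(1),
\qquad \sum_{k\ne k_*}\beta_k=o(f_{k_*}).\ }
\]
So the total Betti number equals the absolute value of the Euler characteristic, up to $o(f_{k_*})$.

The appearance of crossings has a simple explanation. An off-diagonal entry of the Laplacian replaces one vertex of a clique by another. Two replacements $v\to w$ and $v'\to w'$ can be carried out together only if $w$ and $w'$ are adjacent. Hence
\[
\boxed{\text{two moves commute with probability }p.}
\]
That random commutation produces $q$-Gaussian laws goes back to Speicher \cite{Sp}; see also Erd\H{o}s and Schr\"oder \cite{ES}. A density of the form in Theorem~\ref{thm:window}, with a theta function counting ground states, was derived in the physics literature for a different system, the double-scaled $\mathcal N=2$ SYK model \cite{BBNR,BLY}. That formula suggested the weighting by size. We use no result of these papers.

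The difficulty is that for $d\asymp m$ the trace expansion has many leading terms, of both signs, which do not come from pairings. We avoid computing them. Each weighted moment is exactly a polynomial in $md$, and we expand it in two ways. The expansion through $L^{\up}+L^{\down}$ bounds its coefficients uniformly in $m$. The expansion through $L^{\up}+pL^{\down}$, needed only for fixed $m$ and $p$, identifies its degree and leading coefficient. The resulting law gives lower bounds for the ranks of the boundary matrices. By the Touchard--Riordan formula, these match the upper bounds forced by $\partial^2=0$.

Section~\ref{sec:prelim} fixes notation and quotes the facts we use. Section~\ref{sec:results} constructs the limit laws and states the theorems. Section~\ref{sec:eed} proves the convergence of the eigenvalue distribution, and Section~\ref{sec:betti} deduces the Betti numbers.

\section{Preliminary}\label{sec:prelim}

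Throughout, $p=p(n)\in(0,1)$ and $0\le k=k(n)\le n-2$. Limits are taken as $n\to\infty$, possibly along a subsequence. We write $(a)_b=a(a-1)\cdots(a-b+1)$ and $0^0=1$.

\subsection{Random clique complex}

Let $B_k$ be the $k$-th boundary matrix of $X(n,p)$, with $B_0$ the all-ones row. Put
\[
L_k^{\up}=B_{k+1}B_{k+1}^\top,\qquad L_k^{\down}=B_k^\top B_k,\qquad L_k=L_k^{\up}+L_k^{\down},\qquad R_k=\operatorname{rank}B_{k+1}.
\]
We have $L_k^{\up}L_k^{\down}=L_k^{\down}L_k^{\up}=0$, and $L_k^{\up}$ has the same positive eigenvalues as $L_{k+1}^{\down}$. The reduced rational Betti numbers are
\begin{equation}\label{eq:betti}
\beta_k=\dim\ker L_k=f_k-R_k-R_{k-1}.
\end{equation}
With $m=k+1$ and $d=(n-m)p^m$ as above, $\tr L_k^{\up}=(m+1)f_{k+1}$ and
\begin{equation}\label{eq:x}
x_k:=\frac{\EE f_{k+1}}{\EE f_k}=\frac{d}{m+1},\qquad
\frac{x_{k+1}}{x_k}=p\,\frac{(n-m-1)(m+1)}{(n-m)(m+2)}<p .
\end{equation}

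Let $A_{uv}$ be the indicator of the edge $uv$, and let $A(w,S)=\prod_{u\in S}A_{wu}$. We regard a $k$-chain as an alternating function $\psi$ on ordered cliques $\sigma=(v_1,\dots,v_m)$. Write $\sigma^{i\to w}$ for $\sigma$ with $v_i$ replaced by $w$. Then
\begin{align}
(L_k^{\up}\psi)(\sigma)&=\sum_{w\notin\sigma}A(w,\sigma)\Big(\psi(\sigma)-\sum_{i=1}^m\psi(\sigma^{i\to w})\Big),\label{eq:up}\\
(L_k^{\down}\psi)(\sigma)&=m\psi(\sigma)+\sum_{w\notin\sigma}\sum_{i=1}^mA(w,\sigma\setminus v_i)\,\psi(\sigma^{i\to w}).\label{eq:down}
\end{align}

These formulas lead to walks $\sigma_0,\sigma_1,\dots,\sigma_l$ on tuples of distinct vertices. Step $t$ \emph{chooses} a vertex $w_t\notin\sigma_{t-1}$ and is of one of two kinds:
\begin{itemize}
\item a \emph{probe}, for which $\sigma_t=\sigma_{t-1}$;
\item a \emph{jump} $v\to w_t$, which \emph{vacates} a vertex $v\in\sigma_{t-1}$ and puts $w_t$ in its place.
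\end{itemize}
The walk is \emph{closed} if $\sigma_l$ is a permutation of $\sigma_0$. Each operator that we expand is specified by the weights it gives to probes and jumps. The diagonal entry at a clique $\sigma_0$ of a product of such operators is a sum over closed walks from $\sigma_0$. A walk contributes the sign of its permutation times the product of its step weights. We write $\EE_\sigma$ for expectation conditional on $\sigma$ being a clique.

\subsection{Random matrix theory}

Let $\lambda_1,\dots,\lambda_{R_k}$ be the positive eigenvalues of $L_k^{\up}$, so that $y_i=(\lambda_i-m-d)/\sqrt{md}$ are the eigenvalues of $W_n$. The EED and the \emph{weighted} EED of $W_n$ are the probability measures
\[
\mu_n=\frac1{R_k}\sum_i\delta_{y_i},\qquad
\widehat\mu_n=\frac1{\tr L_k^{\up}}\sum_i\lambda_i\,\delta_{y_i}.
\]
If $R_k=0$, both are taken to be $\delta_0$. Our almost sure statements hold for every coupling of the different values of $n$.

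We use two standard tools. The first is the moment method. If the moments of a sequence of probability measures converge, and the limits satisfy Carleman's condition, then the measures converge weakly to the unique law with those moments. The second is Rosenthal's inequality \cite[Theorem 2.12]{HH}. For martingale differences $\Delta_i$ with respect to a filtration $(\mathcal F_i)$, it gives
\begin{equation}\label{eq:rosenthal}
\EE\Big|\sum_i\Delta_i\Big|^4\le C\,\EE\Big(\sum_i\EE[\Delta_i^2\mid\mathcal F_{i-1}]\Big)^2+C\sum_i\EE\Delta_i^4
\end{equation}
with an absolute constant $C$.

\subsection{Pairing partitions and the $q$-Gaussian law}

Let $\PP(2r)$ be the set of partitions of $\{1,\dots,2r\}$ into pairs, called \emph{chords}. Chords $\{a,b\}$ and $\{a',b'\}$ \emph{cross} if $a<a'<b<b'$. Let $\crs(\pi)$ be the number of crossing pairs of chords in $\pi$, and $\iso(\pi)$ the number of \emph{isolated} chords, those that cross no other. By \cite[Theorem 3.1]{Dong}, for $a,s>0$ the symmetric law $\mathcal N(0,a)\boxplus\SC(sa)$ has $2r$-th moment
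\begin{equation}\label{eq:dong}
a^r\sum_{\pi\in\PP(2r)}(s+1)^{\iso(\pi)}.
\end{equation}

For $0\le q<1$ and $x\neq0$, Jacobi's triple product identity reads
\begin{equation}\label{eq:jacobi}
\Theta_q(x):=\prod_{i\ge1}(1-q^i)(1-xq^{i-1})(1-q^i/x)=\sum_{j\in\mathbb Z}(-1)^jq^{j(j-1)/2}x^j .
\end{equation}
The \emph{$q$-Gaussian law} \cite{BS}, scaled to have support $[-2,2]$, is the law $\nu_{\infty,q}$ of $2\cos\varphi$, where $\varphi\in[0,\pi]$ has the density
\begin{equation}\label{eq:density}
\frac2\pi\sin^2\varphi\prod_{j\ge1}(1-q^j)\,|1-q^je^{2\mathrm i\varphi}|^2
=\frac2\pi\sin\varphi\sum_{j\ge0}(-1)^jq^{j(j+1)/2}\sin\big((2j+1)\varphi\big).
\end{equation}
Its odd moments vanish. The Touchard--Riordan formula, in the integral form of \cite{ISV}, says that
\begin{equation}\label{eq:TR}
\int y^{2r}\,d\nu_{\infty,q}(y)=(1-q)^r\sum_{\pi\in\PP(2r)}q^{\crs(\pi)}.
\end{equation}

\section{Main Results}\label{sec:results}

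\subsection{The deformed Gaussian--semicircle law}

A chord $\{a,b\}$ with $a<b$ \emph{opens} at time $a$, \emph{closes} at time $b$, and is \emph{open} at the times $s$ with $a\le s<b$.

\begin{definition}\label{def:colour}
A \emph{colouring} of $\pi\in\PP(2r)$ is a map $c:\pi\to\{0,1,\dots,m\}$ such that no two chords of the same non-zero colour cross. It has three statistics.
\begin{itemize}
\item $h(c)$ is the number of chords of non-zero colour.
\item For a chord $\alpha$ of colour $0$, $j(\alpha)$ is the number of distinct non-zero colours among the chords crossing $\alpha$.
\item For $i\ge1$ and $0\le s\le 2r$, let $\alpha_i(s)$ be the innermost chord of colour $i$ open at time $s$, or $\varnothing$ if there is none. For $1\le i<i'\le m$, let $\nw_{ii'}$ be the number of closing times $s$ at which the pair $(\alpha_i(s),\alpha_{i'}(s))$ takes a value it has not taken before. Put $\nw(c)=\sum_{i<i'}\nw_{ii'}$.
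\end{itemize}
For $m\ge1$ and $q\in[0,1)$, put $\gamma_l(m,q)=0$ for odd $l$, and
\begin{equation}\label{eq:gamma}
\gamma_{2r}(m,q)=\frac1{m^r}\sum_{\pi\in\PP(2r)}\sum_c(1-q)^{h(c)}\,q^{\nw(c)}\prod_{\alpha:\,c(\alpha)=0}\big(q^{j(\alpha)}-q^m\big).
\end{equation}
\end{definition}

\begin{theorem}[The limit laws]\label{thm:law}
For $m\ge1$ and $q\in[0,1)$ there is a unique probability measure $\nu_{m,q}$ with moments $\gamma_l(m,q)$. Moreover:
\begin{enumerate}
\item[(i)] $\nu_{m,0}=\mathcal N(0,1/m)\boxplus\SC(1)$;
\item[(ii)] $\gamma_l(m,q)=\int y^l\,d\nu_{\infty,q}+O_l(1/m)$, uniformly in $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each summand of \eqref{eq:gamma} lies in $[0,1]$. Hence $0\le\gamma_{2r}\le2^r(2r-1)!!$, and Carleman's condition holds. Proposition~\ref{prop:moments}, whose proof does not use the present theorem, exhibits the $\gamma_l(m,q)$ with $q>0$ as limits of moments of probability measures. The moment method gives $\nu_{m,q}$ for $q>0$, and then $\nu_{m,0}$ on letting $q\to0$.

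We claim that $\nw_{ii'}=0$ exactly when no chord of colour $i$ crosses a chord of colour $i'$. If none cross, closing a chord of either colour restores the pair seen just before it opened. Suppose instead that $\{a,b\}$ has colour $i$ and $\{a',b'\}$ has colour $i'$, with $a<a'<b<b'$. Then $\alpha_{i'}(b)$ opened after time $a$, while $\alpha_i(s)\ne\alpha_i(b)$ for $a\le s<b$. So the pair at time $b$ is new. The same argument applies with the colours exchanged.

For $q=0$, a summand of \eqref{eq:gamma} is therefore $1$ if every chord of non-zero colour is isolated, and $0$ otherwise. Thus $\gamma_{2r}(m,0)=m^{-r}\sum_\pi(m+1)^{\iso(\pi)}$, and (i) follows from \eqref{eq:dong}.

For (ii), note that $(m)_r$ colourings of $\pi$ use $r$ distinct non-zero colours, and only $O_r(m^{r-1})$ do not. In a colouring of the first kind, two crossing chords $\alpha,\alpha'$ produce the successive pairs
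\[
(\varnothing,\varnothing),\ (\alpha,\varnothing),\ (\alpha,\alpha'),\ (\varnothing,\alpha'),\ (\varnothing,\varnothing),
\]
and contribute $1$ to $\nw(c)$. So $\nw(c)=\crs(\pi)$, and \eqref{eq:TR} completes the proof.
\end{proof}

\begin{example}
The variance is $\gamma_2=v/m$, where $v=m(1-q)+1-q^m$. Each of the two non-crossing pairings of four points contributes $v^2$ to $m^2\gamma_4$. Adding the crossing pairing gives
\[
m^2\gamma_4=2v^2+m(m-1)q(1-q)^2+2m(1-q)(q-q^m)+(1-q^m)^2 .
\]
On the edges of $X(n,1/2)$ we have $m=2$ and $\gamma_4/\gamma_2^2=17/7$. For the Linial--Meshulam complex the corresponding ratio is $19/9$.
\end{example}

\subsection{Limiting eigenvalue distribution}

\begin{theorem}[Limiting spectral distribution]\label{thm:eed}
Suppose that $p\to q\in[0,1)$ and $md\to\infty$, and that $m$ is either constant or tends to infinity. Put $\nu=\nu_{m,q}$ in the first case and $\nu=\nu_{\infty,q}$ in the second. Then, almost surely,
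\[
\boxed{\ \widehat\mu_n\longrightarrow\nu\quad\text{weakly}.\ }
\]
If in addition $d/m\to\infty$ or $d/m\to0$, then almost surely $\mu_n\to\nu$ weakly as well.
\end{theorem}

The additional condition is automatic for constant $m$. For constant $p$, the hypothesis $md\to\infty$ allows every $k\le\log_{1/p}n+\log_{1/p}\log n-\omega(1)$.

To describe the dimensions in which $d$ and $m$ are comparable, define for $x>0$ a measure $\rho_x$ on $[(1-\sqrt x)^2,(1+\sqrt x)^2]$ by
\[
\int\phi\,d\rho_x=\int\frac{\phi(1+x+\sqrt x\,y)}{1+x+\sqrt x\,y}\,d\nu_{\infty,q}(y).
\]
For $q=0$ this is a multiple of the continuous part of a Marchenko--Pastur law.

\begin{theorem}[The critical dimensions]\label{thm:window}
Suppose that $p\to q\in(0,1)$ and $x_k\to x\in(0,\infty)$. Put $\theta(x)=\Theta_q(x)$ if $q<x<1$, and $\theta(x)=0$ otherwise. Then, almost surely, $\beta_k/f_k\to\theta(x)$, and the uniform distribution on the $f_k$ eigenvalues of $L_k/m$ converges weakly to
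\[
\theta(x)\,\delta_0+x\rho_x+\rho_{x/q}.
\]
\end{theorem}

\subsection{Betti numbers}

Let $k_*$ be the least $k$ with $x_k\le1$. By \eqref{eq:x} it maximizes $\EE f_k$. For constant $p$ we have $k_*=\log_{1/p}n-\log_{1/p}\log n+O(1)$.

\begin{theorem}[Betti numbers]\label{thm:betti}
Suppose that $p=n^{-o(1)}$ and that $p$ is bounded away from $1$. Then, in probability,
\[
\frac{\beta_{k_*}}{f_{k_*}}-\Theta_p(x_{k_*})\longrightarrow0
\qquad\text{and}\qquad
\frac1{f_{k_*}}\sum_{k\ne k_*}\beta_k\longrightarrow0 .
\]
\end{theorem}

The theorem does not assert that the other Betti numbers vanish, and it concerns characteristic zero only.

\begin{example}
Let $p=1/2$. The integers $n$ with a given value of $k_*$ form an interval whose endpoints have ratio tending to $2$. Across this interval $x_{k_*}$ increases linearly from $1/2+o(1)$ to $1+o(1)$. The function $\Theta_{1/2}$ vanishes at $1/2$ and at $1$, and is positive in between, with maximum $\Theta_{1/2}(2^{-1/2})\approx0.0049$. Thus $\beta_{k_*}/f_{k_*}$ oscillates and has no limit.

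The set of $n$ for which $x_{k_*}$ is within $\varepsilon$ of $\{1/2,1\}$ has upper density $O(\varepsilon)$. Let $\varepsilon\to0$ slowly. It follows that, along a set of $n$ of density one, the clique complex of almost every graph has a $1-o(1)$ fraction of its rational homology in the single dimension $k_*$.
\end{example}

\section{Proof of the limiting eigenvalue distribution}\label{sec:eed}

We first find the limit of an averaged version of $\widehat\mu_n$, and then prove concentration. In this section $\kappa>0$ is fixed.

\subsection{Limit of the moments}

Put
\[
M_l=\frac{\EE\tr\big[L_k^{\up}(L_k^{\up}-m-d)^l\big]}{\EE\tr L_k^{\up}} .
\]
Then $M_l/(md)^{l/2}$ is the $l$-th moment of the probability measure
\[
\overline\mu_n=\frac{\EE\sum_i\lambda_i\delta_{y_i}}{\EE\tr L_k^{\up}}.
\]

\begin{proposition}[Moments]\label{prop:moments}
If $p\le1-\kappa$ and $md\ge1$, then
\[
\Big|\frac{M_l}{(md)^{l/2}}-\gamma_l(m,p)\Big|\le\frac{C_{l,\kappa}}{\sqrt{md}} .
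\]
\end{proposition}

The constant does not depend on $m$. This uniformity comes from our first expansion.

\begin{lemma}\label{lem:poly}
There are numbers $a_{l,b}(m,p)$, independent of $n$, such that
\[
M_l=\sum_{b=0}^la_{l,b}(m,p)\,(md)^b\qquad\text{for all }n\ge m+1 .
\]
If $p\le1-\kappa$, then $|a_{l,b}(m,p)|\le C_{l,\kappa}$.
\end{lemma}

\begin{proof}
Moving up one dimension, we have
\[
\tr\big[L_k^{\up}(L_k^{\up}-m-d)^l\big]=\tr\big[(L_{k+1}-m-d)^lL_{k+1}^{\down}\big].
\]
By \eqref{eq:up} and \eqref{eq:down}, $L_{k+1}=m+1+T$ and $L_{k+1}^{\down}=m+1+J$, where the weights at an $(m+1)$-clique $\tau$ are as follows.
\begin{itemize}
\item $T$ gives a probe of $w$ the weight $A(w,\tau)$, and a jump $v\to w$ the weight $(1-A_{vw})A(w,\tau\setminus v)$.
\item $J$ has no probes, and gives a jump $v\to w$ the weight $A(w,\tau\setminus v)$.
\end{itemize}
Fix $\tau=(1,\dots,m+1)$. By symmetry,
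\[
M_l=\EE_\tau\Big[(T+1-d)^l\Big(1+\frac J{m+1}\Big)\Big]_{\tau\tau}.
\]
Now $1-d=1-m^{-1}(md)$ is linear in $md$ with bounded coefficients. So it suffices to show that, for $j\le l$, both $\EE_\tau(T^j)_{\tau\tau}$ and $\EE_\tau(T^jJ)_{\tau\tau}$ are polynomials in $md$ of degree at most $j$ with bounded coefficients.

Describe a closed walk from $\tau$ by the vertices vacated and chosen at each step. Group the walks into classes under the permutations of the vertices that preserve the set $\tau$. The number of classes is bounded in terms of $l$. Consider a class in which $a$ vertices of $\tau$ are vacated at some time, and $b$ vertices outside $\tau$ are chosen. A vertex of $\tau$ can be chosen only after it has been vacated, so the class has $(m+1)_a(n-m-1)_b$ members. They have a common sign and a common expected weight, neither depending on $n$. We discard the class if this expected weight is zero.

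A final $J$-step returns to $\tau$, so it chooses a vertex of $\tau$ and vacates a vertex outside $\tau$. In particular $b\le j$. We claim that
\begin{equation}\label{eq:ab}
a\le b .
\end{equation}
Take a graph in which $\tau$ is a clique and the walk has non-zero weight. Let $v\to w$ be the step at which $v\in\tau$ is first vacated. This is a $T$-step, so $A_{vw}=0$. Until this step $v$ has stayed in the current clique. Hence $v$ is adjacent to the other vertices of $\tau$ and to every vertex chosen earlier. So $w$ lies outside $\tau$ and is being chosen for the first time. The map $v\mapsto w$ is injective, which proves \eqref{eq:ab}.

When an outside vertex is first chosen, it is required to be adjacent to at least $m$ vertices of the current clique. This gives $mb$ distinct required edges, none inside $\tau$. Since all weights are $0$ or $1$, the expected weight is $\vartheta p^{mb}$ for some $\vartheta\in[0,1]$ independent of $n$. The class therefore contributes
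\[
\pm\vartheta\,(m+1)_a(n-m-1)_b\,p^{mb}
=\pm\vartheta\,\frac{(m+1)_a}{m^b}\prod_{i=1}^b\big(md-i\,mp^m\big).
\]
This is also correct when $b>n-m-1$, where both sides vanish. By \eqref{eq:ab} the fraction is at most $2^l$, and $mp^m\le1/\kappa$ when $p\le1-\kappa$. The lemma follows.
\end{proof}

The second expansion uses the operator
\[
U=L_k^{\up}+pL_k^{\down}-pm-d .
\]
By \eqref{eq:up} and \eqref{eq:down}, its weights at a clique $\sigma$ are
\begin{equation}\label{eq:weights}
A(w,\sigma)-p^m\ \text{ for a probe of }w,\qquad
(p-A_{vw})A(w,\sigma\setminus v)\ \text{ for a jump }v\to w .
\end{equation}
The coefficient $p$ in front of $L_k^{\down}$ makes the jump weights centered.

\begin{lemma}\label{lem:fixed}
For fixed $m$, $p$ and $l\ge1$, as $n\to\infty$,
\[
\frac{\EE\tr U^l}{\EE f_k}=\gamma_l(m,p)\,(md)^{l/2}+O\big(n^{(l-1)/2}\big).
\]
\end{lemma}

\begin{proof}
The left side equals $\EE_{\sigma_0}(U^l)_{\sigma_0\sigma_0}$ for a fixed tuple $\sigma_0=(v_1,\dots,v_m)$. Consider a closed walk from $\sigma_0$ with non-zero expected weight. The weight of step $t$ depends only on the pairs $\{w_t,u\}$ with $u\in\sigma_{t-1}$. Call step $t$ \emph{fresh} if $w_t\notin\sigma_0\cup\{w_1,\dots,w_{t-1}\}$.

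\smallskip\noindent\emph{Step 1: at most $l/2$ steps are fresh.}
The \emph{mark} of a fresh step $t$ is $w_t$ if the step is a probe, and the vacated vertex if it is a jump. In both cases the mark is not in $\sigma_t$. We show that it is chosen at a later step.

If the vertex of a fresh probe were never chosen again, its centered weight would be independent of all other weights, and the expectation would vanish. For a fresh jump $v\to w_t$ the factor $p-A_{vw_t}$ is centered, so the pair $\{v,w_t\}$ must occur in the weight of another step. That step comes later, because $t$ is fresh. Thus
\begin{equation}\label{eq:cover}
\{v,w_t\}\subseteq\sigma_{t'-1}\cup\{w_{t'}\}\qquad\text{for some }t'>t .
\end{equation}
As $v\notin\sigma_t$, the vertex $v$ is chosen at some step in $(t,t']$.

Let the \emph{partner} $t^*$ of a fresh step $t$ be the first later step that chooses its mark. Partners are not fresh, and $t^*\le t'$ in \eqref{eq:cover}. Suppose that two fresh steps $t_1<t_2$ have the same mark $v$. Since $v$ has appeared before step $t_2$, that step is a jump vacating $v$. So $v$ is chosen between the two steps, and $t_1^*<t_2$. Hence distinct fresh steps have distinct partners, which proves Step 1.

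There are $O(n^b)$ walks with $b$ fresh steps, and all weights are bounded by $1$. So the walks with fewer than $l/2$ fresh steps contribute $O(n^{(l-1)/2})$. From now on let $l=2r$, and suppose that there are $r$ fresh steps. The pairs $\{t,t^*\}$ then form a pairing $\pi\in\PP(2r)$.

\smallskip\noindent\emph{Step 2: each chord consists of two probes of one vertex, or of a jump and its reversal.}
Let $\mathcal A_s$ consist of the vertices of $\sigma_s$ and the marks of the chords open at time $s$. By Step 1 these marks are distinct and lie outside $\sigma_s$. So $|\mathcal A_s|=m+o_s$, where $o_s$ is the number of open chords.

A vertex $u$ that has appeared by time $s$ and is not in $\mathcal A_s$ is never chosen again. Indeed, the first step after $s$ choosing $u$ would be the partner of a fresh step $t$ with mark $u$. If $t\le s$, that chord is open at time $s$, which is excluded. If $t>s$, then step $t$ vacates $u$, so $u$ was already chosen after time $s$, which is excluded too.

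Since the walk is closed, it follows that $\sigma_0\subseteq\mathcal A_s$. It also follows that $w_t\in\mathcal A_s$ whenever $t\le s<t^*$. For a probe this holds because $w_t$ is the mark. For a jump it holds by \eqref{eq:cover}, because $t'\ge t^*>s$. We have found $m+o_s$ distinct elements of $\mathcal A_s$, so
\[
\mathcal A_s=\sigma_0\cup\{w_t:\ t\text{ fresh},\ t\le s<t^*\}.
\]
Consequently the vertex that leaves $\mathcal A$ at step $t^*$ is $w_t$.

By the definition of $\mathcal A_s$, the vertex that leaves is the mark if $t^*$ is a probe, and the vacated vertex if $t^*$ is a jump. In the first case the mark is $w_t$, so step $t$ is a probe as well. In the second case step $t^*$ jumps from $w_t$ to the mark. The mark then differs from $w_t$, so step $t$ is a jump and $t^*$ reverses it.

\smallskip\noindent\emph{Step 3: the colouring.}
Give $v_i$ the colour $i$, and give the target of each fresh jump the colour of its source. By Step 2 every jump preserves colour. So the $i$-th entry of $\sigma_s$ always has colour $i$, and the sign of the walk is $+1$. Give a chord of jumps the colour of its vertices, and a chord of probes the colour $0$.

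The fresh jumps of colour $i$ form a tree rooted at $v_i$. The $i$-th entry performs a closed walk on this tree, traversing each edge exactly twice. Hence chords of colour $i$ do not cross, and we have a colouring $c$ of $\pi$.

Conversely, take a pairing, a colouring, and an assignment of distinct vertices outside $\sigma_0$ to the chords. These data come from exactly one walk of the form just described. Its $i$-th entry at time $s$ is the vertex of $\alpha_i(s)$, or $v_i$ if $\alpha_i(s)=\varnothing$, and each chord of colour $0$ probes its vertex twice. So each pair $(\pi,c)$ accounts for $(n-m)_r$ walks.

\smallskip\noindent\emph{Step 4: the expected weight.}
The factors in \eqref{eq:weights} fall into three groups, which depend on disjoint sets of pairs.
\begin{itemize}
\item Each chord of jumps gives $(p-A_{vw})^2$ for its own pair of vertices of equal colour. Together these contribute $(p(1-p))^{h(c)}$.
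\item The factors $A(w,\sigma\setminus v)$ require any two vertices that lie together in some $\sigma_s$ to be adjacent. Each fresh jump creates $m-1$ such pairs. By Definition~\ref{def:colour}, the reversals create $\nw(c)$ further pairs. The contribution is $p^{(m-1)h(c)+\nw(c)}$.
\item Let $\alpha=\{t,t^*\}$ be a chord of probes. The $i$-th entries of $\sigma_t$ and $\sigma_{t^*}$ differ exactly when a chord of colour $i$ crosses $\alpha$. So $|\sigma_t\cup\sigma_{t^*}|=m+j(\alpha)$, and the two probes contribute $p^{m+j(\alpha)}-p^{2m}$. No other weight involves the probed vertex.
\end{itemize}
The product of these contributions is $p^{mr}$ times the summand of \eqref{eq:gamma} at $q=p$. Since $(n-m)_r\,p^{mr}=d^r+O(n^{r-1})$, summing over $(\pi,c)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
The case $l=0$ is trivial. Let $l\ge1$, and first keep $m$ and $p$ fixed while $n\to\infty$. Put
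\[
V=U-(1-p)m=L_k^{\up}+pL_k^{\down}-m-d .
\]
By the binomial theorem, Lemma~\ref{lem:fixed} holds with $V$ in place of $U$. Since $L_k^{\up}L_k^{\down}=0$, we have $L_k^{\up}(L_k^{\up}-m-d)^l=L_k^{\up}V^l$. Using $\EE\tr L_k^{\up}=d\,\EE f_k$, we get
\[
M_l=\frac{\EE\tr V^l}{\EE f_k}+\frac{\EE\tr[(L_k^{\up}-d)V^l]}{d\,\EE f_k}.
\]
By \eqref{eq:up}, $\EE\tr(L_k^{\up}-d)^2=\big(d(1-p^m)+md\big)\EE f_k$. Also $\EE\tr V^{2l}=O(n^l)\,\EE f_k$. By the Cauchy--Schwarz inequality, the second term above is $O(n^{(l-1)/2})$. Therefore
\[
M_l=\gamma_l(m,p)(md)^{l/2}+O\big(n^{(l-1)/2}\big).
\]

Compare this with Lemma~\ref{lem:poly}. We obtain $a_{l,b}(m,p)=0$ for $b>l/2$, and $a_{l,l/2}(m,p)=\gamma_l(m,p)$ for even $l$. These identities hold for every $m$ and $p$, and do not involve $n$. We may thus insert them in Lemma~\ref{lem:poly} for arbitrary $n$, $m$ and $p$. If $p\le1-\kappa$ and $md\ge1$, the remaining terms sum to $O_{l,\kappa}((md)^{(l-1)/2})$.
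\end{proof}

\subsection{Concentration of linear statistics}

In this subsection $p\le1-\kappa$ and $md\ge1$, the number $n$ is large, and constants may depend on $\kappa$. We have $p^{-m}\le mn\le n^2$, so $m=O(\log n)$. Since $mp^{m-1}\le1/\kappa$, we also have
\begin{equation}\label{eq:np}
1\le md\le np/\kappa .
\end{equation}
For a pair $e$ of vertices, write $G+e$ and $G-e$ for the random graph with $e$ made present or absent. Let $N_e$ be the number of $(m+1)$-cliques of $G+e$ that contain $e$.

\begin{lemma}\label{lem:conc}
If a function $F$ of the graph satisfies $|F(G+e)-F(G-e)|\le N_e$ for all $G$ and $e$, then
\[
\|F-\EE F\|_4\le\frac{Cm^2}{n\sqrt p}\,\EE f_{k+1}.
\]
\end{lemma}

\begin{proof}
Double counting gives
\[
\EE N_e=\frac{m(m+1)}{n(n-1)p}\,\EE f_{k+1}.
\]
We first show that $\|N_e\|_4\le C\,\EE N_e$. The variable $N_e$ counts $(m-1)$-sets disjoint from $e$. Condition on at most three given sets being counted. A uniformly chosen $(m-1)$-set disjoint from $e$ meets their union in $i$ vertices with probability at most $(3m^2/(n-2))^i$. In that case at most $2i+\binom i2\le i(m+2)/2$ of its required edges are supplied by the conditioning. So the conditional expectation of $N_e$ is at most
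\[
\EE N_e\sum_{i=0}^{m-1}z^i,\qquad z=\frac{3m^2p^{-(m+2)/2}}{n-2}.
\]
For $m=1$ the sum is $1$. For $m=2$ it is bounded, because $p^{-2}\le2n$. For $m\ge3$ we have $p^{-(m+2)/2}\le(mn)^{5/6}$, so $z=o(1)$. Hence $\EE N_e^{j+1}\le C\,\EE N_e^j\,\EE N_e$ for $j\le3$, as required.

Now expose the edges one at a time. The martingale differences of $F$ are $(A_e-p)Y_e$, where $Y_e$ is the conditional expectation of $F(G+e)-F(G-e)$ given the earlier edges. Thus $\|Y_e\|_4\le\|N_e\|_4$. By \eqref{eq:rosenthal} and Minkowski's inequality,
\[
\EE|F-\EE F|^4\le C\big((n^2p)^2+n^2p\big)\|N_e\|_4^4 .
\]
Since $n^2p\ge1$ by \eqref{eq:np}, the lemma follows.
\end{proof}

\begin{proposition}[Concentration]\label{prop:conc}
Almost surely $f_{k+1}/\EE f_{k+1}\to1$. For every $\phi\in C_c^1(\mathbb R)$, almost surely
\[
\int\phi\,d\widehat\mu_n-\int\phi\,d\overline\mu_n\longrightarrow0 .
\]
\end{proposition}

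\begin{proof}
Let $g(\lambda)=\lambda\,\phi\big((\lambda-m-d)/\sqrt{md}\big)$. Then $g(0)=0$. By \eqref{eq:np}, $g$ has a Lipschitz constant $K$ with
\[
K^2\le C_\phi\frac{(m+d)^2}{md}\le C_\phi(m^2+2+md)\le C'_\phi\,m^2np .
\]
Pad $L_k^{\up}$ with zeros to a matrix indexed by all $m$-sets. This does not change $\tr g(L_k^{\up})$. Inserting the edge $e$ adds to this matrix $N_e$ positive semidefinite matrices, each of trace $m+1$. No ordered eigenvalue decreases, and their total increase is $(m+1)N_e$. So $\tr g(L_k^{\up})$ changes by at most $K(m+1)N_e$.

Apply Lemma~\ref{lem:conc} to $\tr g(L_k^{\up})/(K(m+1))$ and to $f_{k+1}$. This gives
\[
\frac{\|\tr g(L_k^{\up})-\EE\tr g(L_k^{\up})\|_4}{\EE\tr L_k^{\up}}
+\frac{\|f_{k+1}-\EE f_{k+1}\|_4}{\EE f_{k+1}}=O\Big(\frac{m^3}{\sqrt n}\Big).
\]
The fourth power of the right side is summable in $n$. Both claims follow from the Borel--Cantelli lemma and the identity $\tr L_k^{\up}=(m+1)f_{k+1}$.
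\end{proof}

\subsection{Proof of Theorem~\ref{thm:eed}}

\begin{proof}
By Proposition~\ref{prop:moments}, the moments of $\overline\mu_n$ converge to those of $\nu$. For constant $m$ this uses the continuity of $\gamma_l(m,\cdot)$. For $m\to\infty$ it uses Theorem~\ref{thm:law}(ii) and \eqref{eq:TR}. Hence $\overline\mu_n\to\nu$ weakly. Proposition~\ref{prop:conc}, applied to a countable dense family of test functions, shows that $\widehat\mu_n\to\nu$ weakly almost surely.

Suppose now that $d/m$ tends to $0$ or $\infty$, so that $\sqrt{md}=o(m+d)$. Let $\phi\ge0$ be continuous with compact support. Every $\lambda_i$ with $\phi(y_i)\ne0$ equals $(1+o(1))(m+d)$, uniformly in $i$. Therefore
\[
\int\phi\,d\widehat\mu_n\le(1+o(1))\frac{(m+d)R_k}{(m+1)f_{k+1}}\int\phi\,d\mu_n .
\]
Almost surely $(m+1)f_{k+1}\sim df_k$. This follows from Proposition~\ref{prop:conc} for $k$ and $k-1$, or from $f_0=n$ if $k=0$. Since $R_k\le\min(f_k,f_{k+1})$, the fraction above is at most $1+o(1)$ in both cases. So $\liminf\int\phi\,d\mu_n\ge\int\phi\,d\nu$ for all such $\phi$. As $\mu_n$ and $\nu$ are probability measures, this implies weak convergence.
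\end{proof}

\section{Proof of the formula for the Betti numbers}\label{sec:betti}

\subsection{Ranks of the boundary matrices}

Let $I(x)$ be the total mass of $\rho_x$, and put $S(x)=\sum_{j\ge0}(-1)^jq^{j(j+1)/2}x^j$.

\begin{lemma}\label{lem:mass}
For $q\in[0,1)$ we have $I(x)=S(x)$ if $x\le1$, and $I(x)=x^{-1}S(x^{-1})$ if $x\ge1$. If $q>0$, then
\begin{equation}\label{eq:balance}
I(x/q)+xI(x)=1-\theta(x)\qquad\text{for all }x>0 .
\end{equation}
\end{lemma}

\begin{proof}
For $t=\sqrt x<1$,
\[
\frac1{1+t^2+2t\cos\varphi}=\sum_{j\ge0}(-t)^j\,\frac{\sin((j+1)\varphi)}{\sin\varphi}.
\]
Integrating against the right side of \eqref{eq:density} gives $I(x)=S(x)$. This extends to $x=1$ by dominated convergence, since $1+t^2+2t\cos\varphi\ge\sin^2\varphi$ and the density is $O(\sin^2\varphi)$. The case $x\ge1$ follows from $I(x)=x^{-1}I(x^{-1})$, which is immediate from the definition.

Shifting the summation index shows that $S(u)+quS(qu)=1$. Taking $u=x/q$ proves \eqref{eq:balance} for $x\le q$. Taking $u=1/x$ proves it for $x\ge1$. For $q<x<1$,
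\[
1-xI(x)-I(x/q)=1-xS(x)-\frac qx\,S\Big(\frac qx\Big)=\sum_{j\in\mathbb Z}(-1)^jq^{j(j-1)/2}x^j,
\]
where the three terms supply $j=0$, $j>0$ and $j<0$ respectively. By \eqref{eq:jacobi} this equals $\Theta_q(x)$.
\end{proof}

The weighted EED does not see very small eigenvalues, so by itself it bounds the rank only from below. Identity \eqref{eq:balance} supplies the matching upper bound.

\begin{lemma}\label{lem:rank}
Suppose that $p\to q\in[0,1)$, $k\to\infty$ and $x_k\to x\in(0,\infty)$. Then, almost surely,
\[
\frac{R_k}{f_{k+1}}\longrightarrow I(x)\qquad\text{and}\qquad
\frac1{f_{k+1}}\sum_{i=1}^{R_k}\delta_{\lambda_i/m}\longrightarrow\rho_x\quad\text{weakly}.
\]
\end{lemma}

\begin{proof}
We have $d/m\to x$ and $md\to\infty$, so Theorem~\ref{thm:eed} applies. Put $t_n(y)=1+d/m+\sqrt{d/m}\,y$, so that $\lambda_i/m=t_n(y_i)$. Almost surely, for every continuous $\phi$ with compact support in $(0,\infty)$,
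\begin{equation}\label{eq:vague}
\frac1{f_{k+1}}\sum_i\phi(\lambda_i/m)=\frac{m+1}m\int\frac{\phi(t_n(y))}{t_n(y)}\,d\widehat\mu_n(y)\longrightarrow\int\phi\,d\rho_x .
\end{equation}
As $\rho_x$ has no atom at $0$, we deduce that
\begin{equation}\label{eq:lower}
\liminf R_k/f_{k+1}\ge I(x).
\end{equation}
Proposition~\ref{prop:conc} gives $f_{k+1}/f_k\to x$. If $q=0$, then $I(x)=\min(1,1/x)$, and the upper bound follows from $R_k\le\min(f_k,f_{k+1})$.

Let $q>0$. Since $k\to\infty$ and $k=O(\log n)$, formula \eqref{eq:x} gives $x_{k-1}\to x/q$ and $x_{k+1}\to qx$. So \eqref{eq:lower}, and the convergence of the ratios of face numbers, also hold in these two dimensions. If $x\ge1$, then $R_k\le f_k-R_{k-1}$ and \eqref{eq:balance} give
\[
\limsup R_k/f_k\le1-I(x/q)=xI(x).
\]
If $x\le1$, then $R_k\le f_{k+1}-R_{k+1}$ and \eqref{eq:balance} at $qx$ give
\[
\limsup R_k/f_{k+1}\le1-qxI(qx)=I(x).
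\]
In both cases $R_k/f_{k+1}\to I(x)$. So the total masses in \eqref{eq:vague} converge, and the convergence is weak.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:window} and~\ref{thm:betti}}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
The hypotheses force $k\to\infty$. As above, $x_{k-1}\to x/q$, and $f_{k+1}/f_k\to x$ almost surely. The positive eigenvalues of $L_k$ are those of $L_k^{\up}$ together with those of $L_{k-1}^{\up}$. Divide them by $m$ and give each the mass $1/f_k$. By Lemma~\ref{lem:rank}, the two families converge to $x\rho_x$ and $\rho_{x/q}$ respectively. By \eqref{eq:betti} and \eqref{eq:balance},
\[
\beta_k/f_k\longrightarrow1-xI(x)-I(x/q)=\theta(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:betti}]
The hypotheses give $k_*\to\infty$ and $k_*=O(\log n)$. Since $x_{k_*-1}>1$, Proposition~\ref{prop:conc} applies with $k=k_*-1$, and $f_{k_*}\sim\EE f_{k_*}$ almost surely. By \eqref{eq:x},
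\begin{equation}\label{eq:tail}
\EE f_{k_*\pm j}\le p^{j(j-1)/2}\,\EE f_{k_*}\qquad(j\ge1).
\end{equation}
It suffices to prove the theorem along subsequences on which
\[
p\to q\in[0,1),\qquad x_{k_*}\to x\in[0,1],\qquad 1/x_{k_*-1}\to x'\in[0,1].
\]
By \eqref{eq:x} we then have $p/x_{k_*}\to x'$ and $xx'=q$.

Suppose that $q>0$. Then $x\in[q,1]$, and $x_{k_*+j}\to xq^j$ for each fixed integer $j$. Theorem~\ref{thm:window} gives
\[
\beta_{k_*}/f_{k_*}\longrightarrow\theta(x)=\Theta_q(x)=\lim\Theta_p(x_{k_*}),
\]
where we used $\Theta_q(q)=\Theta_q(1)=0$. For $j\ne0$ we have $xq^j\notin(q,1)$, so the same theorem gives $\beta_{k_*+j}/f_{k_*}\to0$. For the dimensions with $|k-k_*|>j_0$ we use $\beta_k\le f_k$. By \eqref{eq:tail}, their expected total contribution is at most $2\sum_{j>j_0}p^{j(j-1)/2}\,\EE f_{k_*}$. Markov's inequality and $j_0\to\infty$ complete this case.

Suppose that $q=0$. By \eqref{eq:tail}, the dimensions with $|k-k_*|\ge2$ contribute $o(f_{k_*})$ in probability. We claim that, in probability,
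\[
\frac{f_{k_*+1}}{f_{k_*}}\to x,\quad\frac{R_{k_*}}{f_{k_*}}\to x,\qquad
\frac{f_{k_*-1}}{f_{k_*}}\to x',\quad\frac{R_{k_*-1}}{f_{k_*}}\to x' .
\]
When the stated limit is $0$, this follows from Markov's inequality and $R_k\le\min(f_k,f_{k+1})$. Otherwise it follows from Proposition~\ref{prop:conc} and Lemma~\ref{lem:rank}, with $I(u)=\min(1,1/u)$. By \eqref{eq:betti}, $\beta_{k_*\pm1}=o(f_{k_*})$. Finally, since $xx'=0$,
\[
\beta_{k_*}/f_{k_*}\longrightarrow1-x-x'=(1-x)(1-x')=\lim\Theta_p(x_{k_*}).\qedhere
\]
\end{proof}

\end{document}
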